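\documentclass[a4paper,abstracton]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Stab}{\operatorname{Stab}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Variable-Sized Min-Max Regret: Smoothed Bounds and Worst-Case Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust optimization with variable-sized uncertainty asks for a set of solutions that contains an optimal one for every size of the uncertainty set. Bounds on such sets are known for the min-max objective. We give bounds for min-max regret, where a solution can lose optimality and later regain it.

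If the nominal costs are drawn independently from densities bounded by $\phi$, then $O(n^2\phi)$ solutions suffice in expectation, for every combinatorial problem with $n$ variables. This holds for interval, budgeted and axis-parallel ellipsoidal uncertainty over a bounded range of sizes, and it is tight up to logarithmic factors. Well-conditioned general ellipsoids also admit a polynomial bound, while arbitrary convex shapes do not. The main tool is an isolation lemma for the regret objective.

Without perturbation, the sizes at which a nominal shortest path fails to be regret-optimal can form any union of open intervals described by a nondeterministic circuit. Hence the path can regain optimality exponentially often, and best-case inverse robustness is $\Sigma_2^p$-complete, although it asks for a single number.
\end{abstract}

\section{Introduction}

Min-max regret is one of the standard criteria for combinatorial optimization under uncertain costs (see the survey \cite{ABV09}). Given feasible solutions $\X\subseteq\{0,1\}^n$ and an uncertainty set $\cU_\lambda$ of size $\lambda$ around a nominal cost vector $c$, the task is to solve
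\[ \min_{x\in\X}\reg(x,\lambda),\qquad
\reg(x,\lambda)=\max_{\tilde c\in\cU_\lambda}\big(\tilde c^tx-\opt(\tilde c)\big), \]
where $\opt(\tilde c)=\min_{y\in\X}\tilde c^ty$. The right value of $\lambda$ is rarely known. Chassein and Goerigk \cite{CG16} therefore introduced two problems. The \emph{variable-sized} problem asks for a smallest set $\cS\subseteq\X$ that contains a robust optimal solution for every $\lambda$. The \emph{inverse} problem asks for which $\lambda$ the nominal solution is robust optimal.

For the min-max objective, each solution has a value that is affine in $\lambda$. It is thus optimal on an interval of sizes, and bounds on $|\cS|$ come from bicriteria optimization \cite{CG16,Car83}. Regret does not have this structure: an example in \cite{CG16} shows a nominal path that loses optimality and then regains it. For regret, that paper gives mixed-integer programs for the inverse problem, of exponential size in the best-case variant. The sequel \cite{CG18} bounds the number of linear pieces in the regret of one fixed solution, and shows that the nominal solution of a selection problem stays optimal when intervals grow proportionally. To our knowledge, there are no nontrivial general bounds on $|\cS|$ for regret, and the complexity of the inverse problem has not been determined.

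In Section~\ref{sec:var} we show that $\cS$ is small for \emph{every} set $\X$ once the nominal costs are slightly perturbed, in the sense of smoothed analysis \cite{ST04}. With densities bounded by $\phi$, the expected size is $O(n^2\phi)$ for intervals, budgets and axis-parallel norm balls over a bounded range of sizes. We prove a lower bound of $\Omega(n^2\phi/\log^3(n\phi))$. A separate argument gives a bound for general ellipsoids that is linear in their condition number, so all specific shapes studied in \cite{CG16} are covered.

The closest earlier results are the isolation lemmas for linear objectives \cite{MVV87,BV06} and the $O(n^2\phi)$ bound on the smoothed number of Pareto optima \cite{BRV07}; see also \cite{Fri26} on smoothed stability radii. We borrow from \cite{MVV87,BV06} the idea of varying one cost at a time, and from \cite{BRV07} that of counting on a fine grid. The bound of \cite{BRV07} applies to the min-max objective for every shape. It does not apply to regret, where the random cost of an item cancels if both $x$ and $y$ use it. Indeed, we give a convex shape for which $|\cS|$ remains exponential after perturbation.

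Section~\ref{sec:inv} treats the worst case. We prove that the example of \cite{CG16} is an instance of a universal phenomenon: shortest path problems on planar graphs of treewidth three can reproduce any pattern of losing and regaining optimality that a nondeterministic circuit describes. It follows that $|\cS|$ can be exponential in the number of arcs, and that the best-case inverse problem is $\Sigma_2^p$-complete. Earlier $\Sigma_2^p$-completeness results for interval regret \cite{DW10,GW23,GOW26} start from NP-hard nominal problems, and the result of \cite{GM18} on generating hard robust instances optimizes over whole scenarios. Here the nominal problem is easy, and the additional quantifier comes from one scalar. That one scalar can encode a truth assignment was also used in \cite{SC25} to show NP-hardness of bilevel linear programs. Open questions are collected in Section~\ref{sec:con}.

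\section{Variable-Sized Min-Max Regret Optimization}
\label{sec:var}

Let $\X\subseteq\{0,1\}^n$ be arbitrary with $|\X|\ge2$. From now on, $\cS$ denotes a smallest set that contains a regret-optimal solution for every size in the range under consideration. We call $c$ \emph{$\phi$-perturbed} if its entries are independent, take values in $[0,1]$, and have densities bounded by $\phi$. For example, an adversary may choose for each $c_i$ an interval of length $1/\phi$, from which it is drawn uniformly.

A nonempty compact set $B\subseteq\mathbb R^n$ is \emph{axis-closed} if setting any coordinates of a point of $B$ to zero gives a point of $B$. Hyperboxes, budgeted sets and the balls of weighted $p$-norms are axis-closed. We consider three ways in which uncertainty can grow.
\begin{enumerate}
\item \emph{Fixed shape:} $\cU_\lambda=\{c\}+\lambda B$ with $\lambda\ge0$.
\item \emph{Variable budget:} $\cU_\lambda=\{c\}+\{(d_i\xi_i)_{i\in[n]}:\xi\in[0,1]^n,\ \sum_i\xi_i\le\lambda\}$ with $d\in[0,1]^n$ and $\lambda\in[0,n]$.
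\item \emph{Regular intervals:} $\cU_\lambda=\prod_i[(1-\lambda)c_i,(1+\lambda)c_i]$ with $\lambda\in[0,1]$.
\end{enumerate}
The data $B$ and $d$ are not random. In all cases,
\[ \reg(x,\lambda)=\max_{y\in\X}L_\lambda(x-y),\qquad L_\lambda(u)=\max_{\tilde c\in\cU_\lambda}\tilde c^tu. \]
We call a maximizer $y$ a \emph{response} to $x$. For a fixed shape, $L_\lambda(u)=c^tu+\lambda\sigma(u)$ with $\sigma(u)=\max_{b\in B}b^tu$. For regular intervals, $L_\lambda(u)=\sum_ic_i(u_i+\lambda|u_i|)$.

\subsection{Isolation of Regret Solutions}

In this section the size is fixed, and we write $L$ for $L_\lambda$. The uncertainty set is either $\{c\}+B$ with $B$ axis-closed, or a regular interval set with $0<\lambda<1$.

We call $c$ \emph{generic} if the values $L(u)$, $u\in\{-1,0,1\}^n$, are pairwise different. As they are different affine functions of $c$, a $\phi$-perturbed vector is generic almost surely. For generic $c$, each solution has a unique response.

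For solutions $x\ne x'$ with responses $y,y'$, we use the notation
\[ u=x-y,\qquad u'=x'-y',\qquad \delta=x-x',\qquad D=\{e:\delta_e\ne0\}. \]
Note that $x-y'=u'+\delta$ and $x'-y=u-\delta$. In the axis-closed case, an index $e\in D$ is a \emph{pivot} if $u_e\ne0$ or $u'_e\ne0$. For regular intervals we require $u_e=1$ or $u'_e=1$. A pivot is thus an item that distinguishes the two solutions and whose cost does not cancel.

\begin{lemma}\label{lem:pivot}
Let $c$ be generic and $x\ne x'$. In the axis-closed case, there is a pivot. For regular intervals, there is a pivot or $\reg(x,\lambda)-\reg(x',\lambda)=(1-\lambda)c^t\delta$.
\end{lemma}
\begin{proof}
If $y\neq y'$, then uniqueness of the responses gives
\begin{equation}\label{eq:swap}
L(u'+\delta)+L(u-\delta)<L(u)+L(u').
\end{equation}
Suppose that there is no pivot.

In the axis-closed case, $u$ and $u'$ vanish on $D$. So $y$ agrees with $x$ and $y'$ agrees with $x'$ on $D$, and $y\ne y'$. A point $b\in B$ attaining $\sigma(u)$ can be chosen to vanish on $D$, which shows $\sigma(u-\delta)\ge\sigma(u)$. Likewise, $\sigma(u'+\delta)\ge\sigma(u')$. As the terms $\pm c^t\delta$ cancel, this contradicts \eqref{eq:swap}.

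For regular intervals, $y_e=1$ whenever $\delta_e=1$, and $y'_e=1$ whenever $\delta_e=-1$. We have
\[ L(x-y)=(1+\lambda)c^tx-(1-\lambda)c^ty-2\lambda\sum_ic_ix_iy_i. \]
Hence the left side of \eqref{eq:swap} minus its right side is $2\lambda\sum_ec_e\delta_e(y_e-y'_e)\ge0$. It follows that $y=y'$, and so $y_e=1$ on all of $D$. The same formula now gives $L(u)-L(u')=(1-\lambda)c^t\delta$.
\end{proof}

Let $x$ be regret-optimal, and let $x'$ have the smallest regret among the solutions other than $x$. We call $(x,x')$ a \emph{leading pair}, and the difference of their regrets the \emph{gap}. Let $A(\lambda,\varepsilon)$ be the event that $c$ is generic, the gap is at most $\varepsilon$, and some leading pair has a pivot.

\begin{lemma}\label{lem:event}
If $c$ is $\phi$-perturbed, then $\Pr[A(\lambda,\varepsilon)]\le2n\phi\varepsilon$ for all $\varepsilon\ge0$.
\end{lemma}
\begin{proof}
For each coordinate $e$ that is not constant on $\X$, let
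\[ h_e=\min_{x\in\X:\,x_e=1}\reg(x,\lambda)-\min_{x\in\X:\,x_e=0}\reg(x,\lambda). \]
The coefficient of $c_e$ in $L(x-y)$ is nonnegative if $x_e=1$ and nonpositive if $x_e=0$. So if all other costs are fixed, $h_e$ is a nondecreasing piecewise linear function of $c_e$. The values of $c_e$ with $|h_e|\le\varepsilon$ and $\partial h_e/\partial c_e\ge1$ therefore have measure at most $2\varepsilon$, and probability at most $2\phi\varepsilon$.

Now let $A(\lambda,\varepsilon)$ occur, with leading pair $(x,x')$ and pivot $e$. Then $x$ and $x'$ attain the two minima in $h_e$, so $|h_e|\le\varepsilon$. By genericity, the order of the values of $L$ is constant near $c$, and $h_e$ coincides there with $\pm(L(u)-L(u'))$. As $e$ is a pivot, $\partial h_e/\partial c_e\ge1$. A union bound over $e$ completes the proof.
\end{proof}

The two lemmas together give an isolation lemma for min-max regret.

\begin{theorem}\label{thm:iso}
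Let the uncertainty set be $\{c\}+B$, with $B$ axis-closed and $c$ $\phi$-perturbed. Then the gap is at most $\varepsilon$ with probability at most $2n\phi\varepsilon$.
\end{theorem}

\noindent
\textbf{Remark:} For interval uncertainty, moving each endpoint by at most $\eta$ changes each regret by at most $n\eta$. By Theorem~\ref{thm:iso}, rounding to $O(\log(n\phi/p))$ binary places thus preserves the optimal solution with probability $1-p$. As for linear objectives \cite{BV06}, a pseudo-polynomial algorithm such as that of \cite{KZ06} then solves perturbed instances with bounded interval lengths in time polynomial in the instance size, $\phi$ and $1/p$, with error probability at most $p$.

\subsection{Hyperboxes, Budgets and Axis-Parallel Norm Balls}

We now let the size vary.

\begin{theorem}\label{thm:main}
Let $\X\subseteq\{0,1\}^n$ be arbitrary and let $c$ be $\phi$-perturbed.
\begin{enumerate}
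\item[(i)] For regular intervals, and for a variable budget, $\E|\cS|\le1+2n^2\phi$.
\item[(ii)] For an axis-closed shape $B\subseteq[-1,1]^n$ and $\lambda\in[0,\Lambda]$, $\E|\cS|\le1+6n^2\phi\ln(1+\Lambda)$.
\item[(iii)] For any hyperbox $B=\prod_i[-d_i,d_i]$ and $\lambda\in[0,\infty)$, $\E|\cS|=O(n^3\phi\log(2n))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(0,\Lambda)$ be the interior of the range of sizes. Almost surely, $c^t\delta\ne0$ for all nonzero $\delta\in\{-1,0,1\}^n$. By Lemma~\ref{lem:pivot} and Lemma~\ref{lem:event} with $\varepsilon=0$, it also holds almost surely that at every rational $\lambda\in(0,\Lambda)$ the vector $c$ is generic and the gap is positive. Fix such a $c$.

Call $\lambda^*\in(0,\Lambda)$ a \emph{tie} if the gap vanishes there. The gap is continuous and piecewise linear in $\lambda$ with finitely many pieces, so the number $N$ of ties is finite. The optimal solution is constant between consecutive ties. By continuity, $|\cS|\le N+1$.

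Consider a tie $\lambda^*$. On some open interval $I$ with right endpoint $\lambda^*$, all $L_\lambda(u)$ are affine in $\lambda$ and their order is constant. The order is strict because $I$ contains a rational number. So $c$ is generic on $I$, one pair is leading throughout $I$, and the gap equals $s(\lambda^*-\lambda)$ there for some $s>0$. This pair has a pivot. Otherwise Lemma~\ref{lem:pivot} would give the gap $(1-\lambda)|c^t\delta|$, which does not vanish at $\lambda^*<1$.

Suppose that $\mu$ is a deterministic nonincreasing function such that always $s\le\mu(\lambda^*)$. For small $h>0$, the last multiple $jh$ before $\lambda^*$ lies in $I$, and the event $A(jh,h\mu(jh))$ occurs. Different ties give different $j$. Letting $h=2^{-k}\to0$, Fatou's lemma and Lemma~\ref{lem:event} yield
\begin{equation}\label{eq:count}
\E N\le\liminf_{h\to0}\sum_{0<jh<\Lambda}2n\phi\,h\mu(jh)\le2n\phi\int_0^\Lambda\mu(\lambda)\,d\lambda.
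\end{equation}
It remains to choose $\mu$.

(i) For regular intervals, all $L_\lambda(u)$ have slopes in $[0,n]$, so we take $\mu=n$ with $\Lambda=1$. For a variable budget the slopes lie in $[0,1]$, so we take $\mu=1$ with $\Lambda=n$.

(ii) Here $s=\sigma(u)-\sigma(u')\le n$, and $\lambda^*s=c^t(u'-u)\le2n$. Since $\min\{n,2n/\lambda\}\le3n/(1+\lambda)$, we take $\mu(\lambda)=3n/(1+\lambda)$.

(iii) Again $s\le2n/\lambda^*$, and now $s=d^tv$ for some $v\in\{-1,0,1\}^n$. Let $K$ be the set of integers $k$ such that $[2^k,2^{k+1})$ contains a number of this form. A lemma of Goemans (see \cite{Rad98}) states that a sequence of positive numbers of this form, each at most half of its predecessor, has length $O(n\log(2n))$. Applied to every second element of $K$, it gives $|K|=O(n\log(2n))$. We take $\mu(\lambda)=\sum_{k\in K:\,2^k\le2n/\lambda}2^{k+1}$, whose integral over $(0,\infty)$ is $4n|K|$.
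\end{proof}

\subsection{Ellipsoidal Norm}

Let $B=\{b:b^tQ^{-1}b\le1\}$ with $Q$ positive definite, so that $\sigma(u)=\sqrt{u^tQu}$. We scale $Q$ so that its eigenvalues lie in $[1/\kappa,1]$, where $\kappa$ is its condition number. The proof of Lemma~\ref{lem:pivot} does not apply to this shape. We replace it by an inequality for the possibly indefinite form $Q-zz^t$, where $z=c/\lambda$. Throughout, $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}\label{lem:ell}
Let $x\ne x'$ both be regret-optimal at $\lambda>0$, with any responses, and let $v=u-u'$. Then
\[ \delta^t\big(\kappa^{-1}I+Q-zz^t\big)v\ge\kappa^{-1}. \]
\end{lemma}
\begin{proof}
Write $\langle p,q\rangle=p^t(Q-zz^t)q$, and let $\lambda T$ be the optimal regret. For $p\in\{u,u',u'+\delta,u-\delta\}$ we have $0\le\sigma(p)\le T-z^tp$. Squaring gives
\[ \langle p,p\rangle+2Tz^tp\le T^2, \]
with equality for $u$ and $u'$. Adding the inequalities for $u'+\delta$ and $u-\delta$ and subtracting the two equalities, we find $\langle\delta,v\rangle\ge\langle\delta,\delta\rangle$.

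The claim is symmetric in $x$ and $x'$, so assume $z^t\delta\ge0$. Let $\pi$ be the $Q$-orthogonal projection of $\delta$ onto the span of $u'$. From $L_\lambda(u'+\delta)\le L_\lambda(u')$ we get
\[ 0\le z^t\delta\le\sigma(u')-\sigma(u'+\delta)\le\sigma(u')-\sigma(u'+\pi)\le\sigma(\pi). \]
Therefore
\[ \langle\delta,v\rangle\ge\langle\delta,\delta\rangle\ge\sigma(\delta)^2-\sigma(\pi)^2=\sigma(\delta-\pi)^2\ge\kappa^{-1}\|\delta-\pi\|^2. \]
Finally, $\delta^tv=\sum_{e\in D}(|u_e|+|u'_e|)$ is a nonnegative integer. If it is positive, we are done. If it is zero, then $u'$ and hence $\pi$ vanish on $D$, so $\|\delta-\pi\|\ge1$.
\end{proof}

\begin{theorem}\label{thm:ell}
Let $\X$ be arbitrary, and let $c$ be $\phi$-perturbed with unimodal densities. For the ellipsoidal shape and $\lambda\in[0,\Lambda]$ with $\Lambda\ge1$, we have $\E|\cS|=O(\kappa n^3\phi\log(2\phi\Lambda))$.
\end{theorem}
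\begin{proof}
Each density has total variation at most $2\phi$. It is therefore an almost-everywhere limit of smooth densities $f_i$ supported in $[0,1]$ with $\int|f_i'|\le3\phi$. By Fatou's lemma it suffices to treat these. Let $f$ be their product.

The optimal solutions depend only on $z=c/\lambda$. Cut $z$-space into open cells by the hyperplanes $z^tp+\sigma(p)=z^tq+\sigma(q)$ and $z^tp=z^tq$, for all $p\ne q$ in $\{-1,0,1\}^n$. On each cell, $\opt$ is linear, and the responses and optimal solutions are constant. The optimal solution is unique there, because two of them would have $u=u'$, contrary to Lemma~\ref{lem:ell}.

Call a common facet $W$ of two cells a \emph{wall} if their optimal solutions $x$ and $x'$ differ. Define both $u$ and $u'$ by the responses in the cell of $x$, and put $v_W=u-u'$ and $s_W=\sigma(u)-\sigma(u')$. Then $z^tv_W+s_W$ is negative in that cell and zero on $W$. So $v_W$ is an outer normal of the cell. By continuity, Lemma~\ref{lem:ell} applies to $\delta$ and $v_W$ at all points of $W$.

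Almost surely, the ray $\{c/\lambda:\lambda>0\}$ avoids all faces of dimension at most $n-2$ and all facets in hyperplanes through the origin. The optimal solution then changes only when the ray crosses a wall. The scaled walls $\lambda W$ lie in parallel hyperplanes at distance $\lambda|s_W|/\|v_W\|$ from the origin. By Fubini's theorem, the expected number of changes in $(\lambda_0,\Lambda)$ is $\int_{\lambda_0}^\Lambda R(\lambda)\,d\lambda$, where
\[ R(\lambda)=\sum_W\frac{|s_W|}{\|v_W\|}\int_{\lambda W}f\,dS. \]
Every wall that contributes has $|s_W|\le\min\{\sqrt n,2n/\lambda\}$, since $0\le\sigma\le\sqrt n$ on $\{-1,0,1\}^n$ and $\lambda s_W=-c^tv_W$ on $\lambda W$.

Fix $\lambda$. On a scaled cell with optimal solution $x$, define the vector field
\[ F(c)=(\kappa^{-1}I+Q)x-\lambda^{-2}\big(c^tx-\opt(c)\big)\,c. \]
Its values on the two sides of a wall differ by $(\kappa^{-1}I+Q-zz^t)\delta$, and it is continuous across all other facets. Inside a cell, $\operatorname{div}F=-(n+1)\lambda^{-2}(c^tx-\opt(c))\le0$. A nominal solution has regret at most $\lambda\sqrt n$, so $0\le c^tx-\opt(c)\le\reg(x,\lambda)\le\lambda\sqrt n$. Hence $\|F\|_\infty\le\sqrt n(2+1/\lambda)$ on $[0,1]^n$. We apply the divergence theorem to $fF$ on each cell and sum. With Lemma~\ref{lem:ell}, this gives
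\[ \kappa^{-1}\sum_W\frac1{\|v_W\|}\int_{\lambda W}f\,dS
\le\sum_{\text{cells}}\int\operatorname{div}(fF)\le\int(\nabla f)^tF\le3\phi n^{3/2}(2+1/\lambda). \]
Thus $R(\lambda)\le9\kappa\phi n^2/\lambda$ for $\lambda\le1$, and $R(\lambda)\le18\kappa\phi n^{5/2}/\lambda$ for $\lambda\ge1$. For $\lambda_0=2^{-n}/(2n^{3/2}\phi)$, the integral is within the claimed bound.

By Theorem~\ref{thm:iso} with $B=\{0\}$, the two smallest nominal objective values differ by more than $\lambda_0\sqrt n$ with probability at least $1-2^{-n}$. In this case the nominal solution has regret zero on $[0,\lambda_0]$. As $|\X|\le2^n$, these remaining sizes need at most two solutions in expectation.
\end{proof}

\subsection{Lower Bounds}

The bound $O(n^2\phi)$ of Theorem~\ref{thm:main}(ii) cannot be improved by more than logarithmic factors.

\begin{theorem}\label{thm:lower}
For all large $n$ and $24\le\phi\le2^{\sqrt n}$, there are a set $\X$, a hyperbox $B\subseteq[-1,1]^n$ and $\phi$-perturbed costs such that $\E|\cS|=\Omega(n^2\phi/\log^3(n\phi))$ for $\lambda\in[0,1]$.
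\end{theorem}
\begin{proof}
Let $g=\lceil\log_2(n\phi)\rceil$, let $m$ be the largest multiple of $8g$ with $9m/8\le n$, and let $K=m/8$. We use $m$ \emph{items} and $K$ auxiliary coordinates, and fix any other coordinates to zero. The set $\X$ consists of all $(x,0)$ with $x\in\{0,1\}^m$ and of the all-ones vector $\mathbf 1$ on these $m+K$ coordinates.

Split the items into $2g$ equal groups, indexed by $(j,\beta)\in[g]\times\{0,1\}$. An item $i$ in group $(j,\beta)$ has $d_i=\frac12+\beta2^{-j}$ and $c_i=r_id_i$, where $r_i$ is uniform on $[\frac14,\frac14+\frac2\phi]\subseteq[\frac14,\frac13]$. Auxiliary coordinates have $d_i=1$ and costs uniform on $[0,1/\phi]$, with sum $\gamma\le K/24$. All densities are at most $\phi$.

Let $\Delta=Cg\log n/(n\phi)$ for a large constant $C$. For large $n$ we have $\Delta\le1/\phi$. A given group misses a given subinterval of length $\Delta/2$ with probability at most $n^{-3}$. So with probability $1-o(1)$, every group has a ratio $r_i$ in every subinterval of length $\Delta$, all ratios are distinct, and at least $m/3$ of them are below $\frac14+\frac1\phi$. Assume this, and let $\lambda\in[\frac12,1]$.

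The solution $\mathbf 1$ is not optimal, because its regret $L_\lambda(\mathbf 1)$ exceeds $L_\lambda(x-y)$ for every other pair of solutions. The regret of $(x,0)$ is the maximum of
\[ R_1(x)=\sum_{i\le m}(\lambda d_i-c_i)+2\sum_{i\le m}c_ix_i
\quad\text{and}\quad
R_2(x)=\sum_{i\le m}(1-x_i)(\lambda d_i-c_i)+\lambda K-\gamma, \]
which belong to the complement of $x$ and to $\mathbf 1$. Their difference is
\[ F_x(\lambda)=R_1(x)-R_2(x)=\sum_{i\le m}x_i(r_i+\lambda)d_i+\gamma-\lambda K. \]
We claim that an optimal $x$ has $|F_x(\lambda)|\le5\eta$, where $\eta=3g\Delta+2^{1-g}$.

To see this, consider the increasing, left-continuous function
\[ \Psi(r)=\sum_{i:\,r_i<r}(r_i+\lambda)d_i+(r+\lambda)\frac g2+\gamma-\lambda K. \]
It is negative at $\frac14$ and positive at $\frac14+\frac1\phi$. Let $r$ be the largest point with $\Psi(r)\le0$. A jump at $r$ has height at most $r+\lambda$, so $\tau=-\Psi(r)/(r+\lambda)$ lies in $[0,1]$. Choose bits $\beta_j$ with $|\tau-\sum_j\beta_j2^{-j}|\le2^{-g}$. Let $\bar x$ contain all items with $r_i<r$ and, for each $j$, one item of group $(j,\beta_j)$ with $r_i\in[r,r+\Delta]$. Then $|F_{\bar x}(\lambda)|\le2^{1-g}+g\Delta$.

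Put $\theta=(\lambda-r)/(\lambda+r)\in[\frac15,\frac35]$ and $G=\theta R_1+(1-\theta)R_2$. The coefficient of $x_i$ in $G$ is $(1+\theta)(r_i-r)d_i$, so $G(\bar x)\le\min G+2g\Delta$. For every $x$,
\[ G(x)+\tfrac15|F_x(\lambda)|\le\max\{R_1(x),R_2(x)\}\le G(x)+|F_x(\lambda)|. \]
So $\bar x$ has regret at most $\min G+\eta$, and the claim follows.

For fixed $x$, the function $F_x$ is affine with $F_x(-\frac14)\ge K/4$. If $x$ is optimal somewhere in $[\frac12,1]$, then $|F_x|\le5\eta\le K/8$ there, so the slope of $F_x$ has absolute value at least $K/10$. The sizes in $[\frac12,1]$ at which $x$ is optimal therefore lie in an interval of length $100\eta/K$. Hence $|\cS|\ge K/(200\eta)=\Omega(n^2\phi/(g^2\log n))$.
\end{proof}

In contrast to the min-max objective, some assumption on the shape is necessary.

\begin{example}\upshape
Let $n=2m+2$ and $\alpha=1/(40m)$. For $a\in\{0,1\}^m$, write $\bar a=\mathbf 1-a$, and let $|\cdot|$ be the $1$-norm. Let $\X$ consist of all vectors
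\[ x^a=(a,0,0,0),\qquad y^a=(a,a,1,0),\qquad \bar y^a=(a,\bar a,0,1), \]
and let $B\subseteq[-1,1]^n$ be the convex hull of the origin and all vectors
\[ b^a=\big(\alpha(a-\bar a),\,2\alpha(\bar a-a),\,2\alpha|a|-0.6,\,1\big),\quad
\bar b^a=\big(\alpha(a-\bar a),\,2\alpha(a-\bar a),\,1,\,2\alpha|\bar a|-0.4\big). \]
From $(i-\bar i)^tk=|i|-|i-k|$ we get $(b^i)^t(x^a-y^k)=0.6-\alpha|i-a|-\alpha|i-k|$, while $(\bar b^i)^t(x^a-y^k)<0$. With the symmetric computation,
\[ \sigma(x^a-y^k)=0.6-\alpha|a-k|,\qquad\sigma(x^a-\bar y^k)=0.4-\alpha|a-k|. \]
Moreover, $\sigma(x^a-x^k)\le0.025$ and $\sigma(\pm(y^a-\bar y^a))\ge1.4$.

Draw all costs uniformly from $[0,\alpha/4]$, and add $0.15$ to $c_{2m+1}$. Then $\phi=160m$, and the random parts sum to at most $0.025$. Put $w(a)=\sum_ic_{m+i}a_i$. For $\lambda\in[\frac12,1]$, the best choice of $k$ in both formulas is $k=a$, and
\[ \reg(x^a,\lambda)=\max\{0.6\lambda-c_{2m+1}-w(a),\ 0.4\lambda-c_{2m+2}-w(\bar a)\}\le0.45. \]
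All $y^a$ and $\bar y^a$ have regret above $0.5$. The sum of the two terms in the maximum does not depend on $a$, and the terms are equal at some $\lambda_a\in[\frac58,\frac78]$. Almost surely the $\lambda_a$ are distinct, and then $x^a$ is the only optimal solution at $\lambda_a$. Thus $|\cS|\ge2^{n/2-1}$ almost surely.
\end{example}

\section{Inverse Min-Max Regret Robustness}
\label{sec:inv}

\subsection{General Discussion}

We now restrict attention to regular intervals. The \emph{stability set} of a nominal solution $\hat x$ is the closed set
\[ \Stab(\hat x)=\{\lambda\in[0,1]:\reg(\hat x,\lambda)\le\reg(x,\lambda)\text{ for all }x\in\X\}. \]
The \emph{best-case} inverse problem of \cite{CG16} asks for its maximum $\lambda^+$. The \emph{worst-case} problem asks for the infimum of its complement; we omit the tolerance used in \cite{CG16} to turn this infimum into a minimum.

For $\phi$-perturbed costs, \eqref{eq:count} bounds the expected number of ties by $2n^2\phi$. So $\Stab(\hat x)$ has $O(n^2\phi)$ components in expectation. The same bound holds for the number of rounds in the sweep suggested in \cite{CG16}, which takes the solution that is optimal just beyond the current size and advances to the size where it ceases to be optimal. Each round but the last ends at a new tie.

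For the rest of the paper, costs are deterministic. We consider $s$-$t$ paths in a directed graph, viewed as arc sets. Then $\reg(P,\lambda)=\max_{P'}\ell(P,P')$, where
\[ \ell(P,P')=(1+\lambda)c(P\setminus P')-(1-\lambda)c(P'\setminus P)=c(P)-c(P')+\lambda c(P\triangle P'). \]
We have $\ell(P,P')\le(1+\lambda)c(P)-(1-\lambda)c(P')$, with equality for disjoint paths. A shortest path $\hat P$ therefore satisfies
\begin{equation}\label{eq:nom}
\reg(\hat P,\lambda)\le2\lambda c(\hat P).
\end{equation}

\begin{theorem}\label{thm:sp}
In a two-terminal series-parallel graph with $c\ge0$, every shortest path $\hat P$ has $\Stab(\hat P)=[0,1]$.
\end{theorem}
\begin{proof}
We use induction on the decomposition. In a series composition, both costs and regrets add. In a parallel composition of $G_1$ and $G_2$, let $\hat P$ lie in $G_1$. A path $P$ in $G_2$ has regret at least $\ell(P,\hat P)\ge2\lambda c(\hat P)$, so it is no better by \eqref{eq:nom}. The regret of a path $P$ in $G_1$ is the maximum of its regret within $G_1$ and of $(1+\lambda)c(P)-(1-\lambda)c(P_2)$, where $P_2$ is shortest in $G_2$. Both are minimized by $\hat P$.
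\end{proof}

\subsection{Universality of Stability Sets}

We show next that nothing of this structure remains at treewidth three. The construction uses a gadget in which a path can exchange nominal cost for regret at a prescribed rate.

Let $\alpha,\beta,w,H$ be integers and $0<\varepsilon\le1$, with $w\ge\max\{1,2|\alpha|+2|\beta|\}$ and $H\ge10w/\varepsilon$. Put
\[ f(\lambda)=(1+\lambda)\alpha-(1-\lambda)\beta,\qquad\rho(\lambda)=(4H+1)\lambda-1. \]
Note that $|f|\le w$ on $[0,1]$. The \emph{switch} with data $(w,f)$ consists of an upper path $Y=(s,p_1,p_2,t)$, a lower path $Y'=(s,q_1,q_2,t)$, and two arcs $(p_1,q_1)$ and $(p_2,q_2)$ of cost $1$. The other costs are as follows.
\[ \begin{array}{c|ccc}
&\text{first arc}&\text{second arc}&\text{third arc}\\ \hline
Y&H&H-w+\alpha-1&H+w-\alpha+2\\
Y'&H+2w-\alpha+\beta+2&H-2w+\alpha-1&H+2w-\alpha
\end{array} \]
There are two more paths, $Z_0=(s,p_1,q_1,q_2,t)$ and $Z_1=(s,p_1,p_2,q_2,t)$.

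\begin{lemma}\label{lem:switch}
In a switch, $Z_0$ is the unique shortest path, $c(Z_0)=3H$ and $c(Z_1)=3H+w$. For all $\lambda\in[0,1]$:
\begin{enumerate}
\item[(i)] $\reg(Z_0,\lambda)=\max\{0,\rho(\lambda)\}$, and $Y$ and $Y'$ have at least this regret.
\item[(ii)] $\reg(Z_1,\lambda)\ge\rho(\lambda)-(1+\lambda)w+f(\lambda)$, with equality if $\lambda\ge\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding up costs gives the values for $Z_0$ and $Z_1$, as well as $c(Y)=3H+1$ and $c(Y')=3H+1+2w-\alpha+\beta\ge c(Y)$. Further,
\begin{align*}
\ell(Z_0,Y)&=(1+\lambda)2H-(1-\lambda)(2H+1)=\rho,\\
\ell(Z_1,Y')&=(1+\lambda)(2H-w+\alpha)-(1-\lambda)(2H+1+\beta)=\rho-(1+\lambda)w+f.
\end{align*}
Each of $Z_0\triangle Z_1$, $Z_0\triangle Y'$ and $Z_1\triangle Y$ costs at most $2H+7w\le3H$.

It follows that $\ell(Z_0,Z_1)$ and $\ell(Z_0,Y')$ are at most $3H\lambda-1\le\rho$. Also $\ell(Y,Z_0)=\rho+2$ and $\ell(Y',Y)\ge6H\lambda\ge\rho$. This proves (i). For $P\ne Y'$ we have $\ell(Z_1,P)\le w+3H\lambda$. If $\lambda\ge\varepsilon$, then $H\lambda\ge10w$, and so $\ell(Z_1,Y')\ge4H\lambda-1-3w\ge w+3H\lambda$. This proves (ii).
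\end{proof}

\begin{theorem}\label{thm:univ}
Let $a\in\mathbb Z^k$, and let $f_j,g_j$, $j\in[k]$, be affine functions with integer coefficients. Define
\[ J=\Big\{\lambda\in[0,1]:\ \exists z\in\{0,1\}^k\text{ with }a^tz=0,\ \sum_jz_jf_j(\lambda)<0,\ \sum_jz_jg_j(\lambda)<0\Big\}, \]
and let a rational $\varepsilon\in(0,1]$ with $J\subseteq[\varepsilon,1]$ be given. In polynomial time one can construct a planar acyclic graph of treewidth at most three, with $16k+3$ arcs and positive integer costs, that has a unique shortest path $\hat P$ and satisfies $\Stab(\hat P)=[0,1]\setminus J$.
\end{theorem}
\begin{proof}
After doubling, each of the $2k$ functions has the form $(1+\lambda)\alpha-(1-\lambda)\beta$ with integers $\alpha,\beta$. Let $V=1+2\sum(|\alpha|+|\beta|)$, summed over all of them. Every partial sum of the functions has absolute value below $V$ on $[0,1]$. Define
\[ w_j=V\big(2^{j-1}+2^k\max\{a_j,0\}\big),\qquad w'_j=V\big(2^{j-1}+2^k\max\{-a_j,0\}\big). \]
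For $z,z'\in\{0,1\}^k$, the number $w^tz-w'^tz'$ is a multiple of $V$. Dividing by $V$ and reducing modulo $2^k$ shows that it is zero if and only if $z=z'$ and $a^tz=0$.

Use the same $H=\lceil10\max_j\{w_j,w'_j\}/\varepsilon\rceil$ in all switches. Let $G_1$ be the series composition of the switches $(w_j,f_j)$, leading from $s$ to a node $p$. Let $G_2$ be that of the switches $(w'_j,g_j)$, leading from a node $q$ to $t$. Add an arc $(p,q)$ of cost $1$, and arcs $(p,t)$ and $(s,q)$ of cost $3kH+2$.

A switch with an extra edge between its terminals is a triangular prism. The whole graph is thus contained in a graph glued along edges from $K_4$, cycles and prisms. So it is planar and has treewidth at most three. Its unique shortest path $\hat P$ uses $(p,q)$ and takes $Z_0$ in every switch, at cost $6kH+1$.

We say that $P$ \emph{beats} $\hat P$ if it has strictly smaller regret. A path that avoids $(p,q)$ costs at least $6kH+2$ and is disjoint from some path of exactly this cost. Its regret is at least $2\lambda(6kH+2)$, so it never beats $\hat P$ by \eqref{eq:nom}.

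Now let $P$ use $(p,q)$. For $i=1,2$, let $r_i$ be the regret of its subpath within $G_i$, which is the sum of the regrets in the switches. Let $3kH+e_i$ be the cost of this subpath. Distinguishing whether the response uses $(p,q)$, $(p,t)$ or $(s,q)$, we obtain
\begin{equation}\label{eq:three}
\reg(P,\lambda)=\max\big\{r_1+r_2,\ \ r_1+(1+\lambda)e_2+\omega,\ \ r_2+(1+\lambda)e_1+\omega\big\},
\end{equation}
where $\omega=(6kH+3)\lambda-1$. Note that $\omega>k\rho$ for $\lambda>0$.

If $\rho(\lambda)\le0$, then $\hat P$ has $r_1=r_2=e_1=e_2=0$ and is optimal. Such $\lambda$ are smaller than $\varepsilon$ and do not lie in $J$. So let $\rho(\lambda)>0$. Then $\reg(\hat P,\lambda)=k\rho+\omega$.

By Lemma~\ref{lem:switch}, replacing $Y$ or $Y'$ by $Z_0$ in a switch does not increase \eqref{eq:three}. We may thus assume that $P$ takes $Z_{z_j}$ in the $j$th switch of $G_1$ and $Z_{z'_j}$ in that of $G_2$. Subtract $\reg(\hat P,\lambda)$ from the last two terms of \eqref{eq:three}. By Lemma~\ref{lem:switch}, the results are at least
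\begin{equation}\label{eq:two}
(1+\lambda)(w'^tz'-w^tz)+\sum_jz_jf_j(\lambda)\quad\text{and}\quad(1+\lambda)(w^tz-w'^tz')+\sum_jz'_jg_j(\lambda),
\end{equation}
with equality if $\lambda\ge\varepsilon$.

If $P$ beats $\hat P$, both numbers in \eqref{eq:two} are negative. By the choice of $V$, this forces $w^tz=w'^tz'$. Hence $z=z'$ and $a^tz=0$, and $z$ shows that $\lambda\in J$.

Conversely, let $z$ show that $\lambda\in J$, and take $z'=z$. As $\lambda\ge\varepsilon$, the last two terms of \eqref{eq:three} are smaller than $\reg(\hat P,\lambda)$. So is the first, because the equality in Lemma~\ref{lem:switch}(ii) gives $r_1+r_2\le2k\rho<k\rho+\omega$. Thus $P$ beats $\hat P$.
\end{proof}

\begin{corollary}\label{cor:exp}
For every $k$ there is such a graph with $16k+19$ arcs and $O(k)$-bit costs in which $\hat P$ loses and regains optimality $2^k$ times, and $|\cS|\ge2^k$.
\end{corollary}
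\begin{proof}
Use variables $z_0,\dots,z_k$, $a=0$ and $\varepsilon=2^{-k-1}$. With $i=\sum_{j\ge1}2^{j-1}z_j$, let the two sums be
\[ 2i+z_0(1-2^{k+1}\lambda)\qquad\text{and}\qquad-2i+z_0(2^{k+1}\lambda-2). \]
Both are negative if and only if $z_0=1$ and $2i+1<2^{k+1}\lambda<2i+2$. So $J$ consists of $2^k$ disjoint open intervals. In the proof of Theorem~\ref{thm:univ}, a path determines $z$ by the switches of $G_1$ in which it takes $Z_1$. Each path therefore beats $\hat P$ in at most one of these intervals.
\end{proof}

In the worst case, $|\cS|$ is thus $2^{\Theta(M)}$ for graphs with $M$ arcs. For the min-max objective with the same uncertainty sets, one path suffices \cite{CG16}.

More generally, let $C$ be a Boolean circuit whose input consists of four $b$-bit nonnegative integers $p,q,p',q'$ and some witness bits. Assume that it accepts only if $p,q,q'\ge1$. We say that $C$ \emph{generates} the open interval $(p/q,p'/q')$ if it accepts these four numbers with some witness.

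\begin{corollary}\label{cor:circ}
From $C$ one can construct in polynomial time a graph as in Theorem~\ref{thm:univ} in which $\hat P$ is regret-optimal at $\lambda\in[0,1]$ if and only if $\lambda$ lies in no interval generated by $C$.
\end{corollary}
\begin{proof}
Assume that $C$ consists of NAND gates. Introduce a binary variable $z_0$, and one for each input bit and each gate. For each input bit $\xi$, require $\xi+\zeta=z_0$. For each gate with inputs $\xi,\xi'$ and output $\xi''$, require $\xi+\xi'+2\xi''=2z_0+\zeta$. Here $\zeta$ is a new binary variable each time. Finally, require the output of $C$ to equal $z_0$.

For $z_0=1$, the solutions are the accepting computations. For $z_0=0$, all inputs vanish. The two sides of an equation differ by at most $4$, so multiplying the $i$th equation by $5^i$ and summing gives one equivalent equation $a^tz=0$. Apply Theorem~\ref{thm:univ} with $\varepsilon=2^{-b}$ and the sums $p-q\lambda$ and $q'\lambda-p'$, which are linear in the input bits.
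\end{proof}

In particular, the stability sets of unique shortest paths with rational costs are exactly the finite unions of closed intervals in $[0,1]$ that have rational endpoints and contain a neighborhood of $0$. Intervals may be single points. These conditions are necessary because regrets are piecewise linear in $\lambda$.

\subsection{Best-Case and Worst-Case Inverse Robustness}

For a fixed interval uncertainty set, the min-max regret shortest path problem is NP-complete \cite{AL04}. Searching over the size adds one level of the polynomial hierarchy in the best-case problem, but not in the worst-case problem.

\begin{theorem}\label{thm:hard}
Let an acyclic graph with nonnegative integer costs, a shortest path $\hat P$ and a rational $\bar\lambda$ be given.
\begin{enumerate}
\item[(i)] Deciding whether $\lambda^+\ge\bar\lambda$ is $\Sigma_2^p$-complete. For $k\ge2$ given in unary, it is $\Sigma_2^p$-hard even to distinguish $\lambda^+\ge1-2^{-k}$ from $\lambda^+\le4^{-k}$.
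\item[(ii)] Deciding whether $\hat P$ fails to be regret-optimal for some $\lambda\le\bar\lambda$ is NP-complete.
\end{enumerate}
Both statements hold for planar graphs of treewidth at most three with a unique shortest path.
\end{theorem}
\begin{proof}
Each endpoint of a component of $\Stab(\hat P)$ is $0$, $1$, or the crossing point of two lines $\ell(P,P')$. It thus has polynomial encoding length. A regret can be evaluated by one shortest path computation. For (i), we guess $\lambda\ge\bar\lambda$ and check that no path beats $\hat P$. For (ii), we guess $\lambda$ and a path that beats $\hat P$. This shows membership.

For hardness in (i), let $\psi(i,\nu)$ be a Boolean formula in the $k$ bits of $i\in\{0,\dots,2^k-1\}$ and further variables $\nu$. It is $\Sigma_2^p$-complete to decide whether some $i$ makes $\psi(i,\nu)$ false for all $\nu$ \cite{Sto76}. Consider the intervals
\[ I_j=\big((j-1)4^{-k},\,(j+1)4^{-k}\big),\qquad j=2,\dots,4^k. \]
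Build a circuit that generates each $I_j$, except that for $j=4^k-i$ with $0\le i<2^k$ it demands a witness $\nu$ for which $\psi(i,\nu)$ is true. Apply Corollary~\ref{cor:circ}. If every $i$ has a witness, the generated intervals cover $(4^{-k},1]$, and $\lambda^+=4^{-k}$. If some $i$ has none, then the point $1-i4^{-k}$ is not covered, since it lies only in $I_{4^k-i}$. In this case $\lambda^+\ge1-2^{-k}$.

For hardness in (ii), take $\bar\lambda=1$ and a circuit that generates $(\frac12,2)$ if its witness satisfies a given formula.
\end{proof}

\noindent
\textbf{Remark:} Suppose that $\lambda^+$ were the optimal value of a mixed-integer linear program that can be built in polynomial time. Then problem (i) would lie in NP or in coNP, and the polynomial hierarchy would collapse. This explains why \cite{CG16} obtained a compact formulation for the worst-case problem only.

\paragraph{Application to the assignment problem.}
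Given an acyclic graph, create a left node $v'$ for each $v\ne t$ and a right node $v''$ for each $v\ne s$. Each arc $(v,\bar v)$ becomes an edge $v'\bar v''$ of the same cost, and each inner node gives an edge $v'v''$ of cost zero. Perfect matchings correspond bijectively to $s$-$t$ paths. Edges of cost zero have the regular interval $\{0\}$, so all regrets are preserved. Corollaries~\ref{cor:exp} and~\ref{cor:circ} and the completeness results of Theorem~\ref{thm:hard} therefore carry over to the assignment problem in bipartite graphs that need not be complete.

\section{Conclusion and Further Research}
\label{sec:con}

In the worst case, the dependence of a min-max regret solution on the size of the uncertainty set can encode arbitrary nondeterministic computations, already for shortest paths with regular intervals. This behavior needs finely tuned costs. After a small perturbation, polynomially many solutions cover the whole range of sizes in expectation, whatever the underlying combinatorial problem.

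Several questions remain. Our bound for general ellipsoids depends on the condition number, and we do not know whether it has to. The lower bound of Theorem~\ref{thm:lower} uses a hyperbox of fixed shape, and it is open whether $n^2\phi$ is also the right order for regular intervals. Finally, we have not classified the inverse problems of \cite{CG16} for general interval sets, in which each interval can be widened separately.

\begin{thebibliography}{GOW26}

\bibitem[ABV09]{ABV09} H.~Aissi, C.~Bazgan, and D.~Vanderpooten. Min-max and min-max regret versions of combinatorial optimization problems: A survey. \emph{European Journal of Operational Research}, 197(2):427--438, 2009.

\bibitem[AL04]{AL04} I.~Averbakh and V.~Lebedev. Interval data minmax regret network optimization problems. \emph{Discrete Applied Mathematics}, 138(3):289--301, 2004.

\bibitem[BRV07]{BRV07} R.~Beier, H.~R\"oglin, and B.~V\"ocking. The smoothed number of Pareto optimal solutions in bicriteria integer optimization. In \emph{Proceedings of IPCO}, 2007.

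\bibitem[BV06]{BV06} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35(4):855--881, 2006.

\bibitem[Car83]{Car83} P.~J. Carstensen. \emph{The complexity of some problems in parametric linear and combinatorial programming}. PhD thesis, University of Michigan, 1983.

\bibitem[CG16a]{CG16} A.~Chassein and M.~Goerigk. Variable-sized uncertainty and inverse problems in robust optimization. arXiv:1606.07380, 2016.

\bibitem[CG16b]{CG18} A.~Chassein and M.~Goerigk. Compromise solutions for robust combinatorial optimization with variable-sized uncertainty. arXiv:1610.05127, 2016.

\bibitem[DW10]{DW10} V.~G. Deineko and G.~J. Woeginger. Pinpointing the complexity of the interval min-max regret knapsack problem. \emph{Discrete Optimization}, 7(4):191--196, 2010.

\bibitem[Fri26]{Fri26} M.~P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584, 2026.

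\bibitem[GM18]{GM18} M.~Goerigk and S.~J. Maher. Generating hard instances for robust combinatorial optimization. arXiv:1811.00824, 2018.

\bibitem[GOW26]{GOW26} C.~Gr\"une, J.~B. Orlin, and L.~Wulf. Linear objective problems: A complexity framework for bilevel optimization. arXiv:2611.11375, 2026.

\bibitem[GW23]{GW23} C.~Gr\"une and L.~Wulf. Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization. arXiv:2311.10540, 2023.

\bibitem[KZ06]{KZ06} A.~Kasperski and P.~Zieli\'nski. The robust shortest path problem in series-parallel multidigraphs with interval data. \emph{Operations Research Letters}, 34(1):69--76, 2006.

\bibitem[MVV87]{MVV87} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1):105--113, 1987.

\bibitem[Rad98]{Rad98} T.~Radzik. Fractional combinatorial optimization. In \emph{Handbook of Combinatorial Optimization}, volume~1. Kluwer, 1998.

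\bibitem[SC25]{SC25} N.~Sugishita and M.~Carvalho. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126, 2025.

\bibitem[ST04]{ST04} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3):385--463, 2004.

\bibitem[Sto76]{Sto76} L.~J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3(1):1--22, 1976.

\end{thebibliography}

\end{document}
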